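# Optimal resolvent bounds for geometric convergence of Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computable convergence bounds of Meyn and Tweedie rest on the following implication. If a Markov kernel $P$ with invariant kernel $\Pi$ satisfies $\|(I-z(P-\Pi))^{-1}\|\le M$ for $|z|\le1$, then

$$\|P^n-\Pi\|\le \frac{\rho}{\rho-\vartheta}\,\rho^n,\qquad \vartheta:=1-\frac1M<\rho<1 .$$

We find the best possible form of this implication in total variation, up to an absolute constant. For $M\ge2$ and a chain with $d\le\infty$ states,

$$\|P^n-\Pi\|\le C\sqrt{\min(M,d)}\;\vartheta^n ,$$

and explicit examples attain this order for all $M,d\ge2$. For reversible chains the square root factor can be omitted. Both upper bounds hold in the $V$-norm when $PV\le\lambda V+b$ and $M\ge2/(1-\lambda)$, with $C$ polynomial in $b/(1-\lambda)$.

KEYWORDS: geometric ergodicity, drift conditions, resolvent, Kreiss matrix theorem, Gearhart–Prüss theorem, Gauss sums

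## 1 Resolvent bounds for geometrically ergodic chains

Let $P$ be a Markov kernel on a space $\mathsf X$ with a countably generated $\sigma$-field, and let $\pi$ be an invariant probability measure. We write $d\le\infty$ for the number of states. Put $\Pi(x,\cdot)=\pi$ and $\overline P=P-\Pi$, so that $\overline P^n=P^n-\Pi$ for $n\ge1$.

For a measurable $V:\mathsf X\to[1,\infty)$, a complex measure $\mu$ and a kernel $K$, set

$$\|\mu\|_V=|\mu|(V),\qquad \|K\|_V=\sup_x\frac{\|K(x,\cdot)\|_V}{V(x)} .$$

The second quantity is the operator norm on the space $L_V^\infty$ of complex functions with $\sup|f|/V<\infty$. In the total variation case $V\equiv1$ we omit the subscript.

Meyn and Tweedie [10] bound $\|P^n-\Pi\|_V$ in two steps. In the first, they use drift and minorization conditions to find an $M$ such that

$$\Gamma(z):=(I-z\overline P)^{-1}\ \text{ exists and }\ \|\Gamma(z)\|_V\le M,\qquad |z|\le1. \tag{1}$$

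In the second, they apply the following result. Throughout, $\vartheta=1-1/M$.

**Theorem 1.1** ([10, Theorem 3.1]) *Suppose that $\overline P$ is bounded on $L_V^\infty$ and that (1) holds with $M>1$. Then $\Gamma(z)$ exists for $|z|<1/\vartheta$, and*

$$\|\Gamma(z)\|_V\le\frac1{1-\vartheta|z|},\qquad 1\le|z|<1/\vartheta. \tag{2}$$

*For $\vartheta<\rho<1$ and $n\ge1$,*

$$\|P^n-\Pi\|_V\le R\rho^n,\qquad R=\frac{\rho}{\rho-\vartheta}. \tag{3}$$

We ask how far this second step can be improved. The rate $\vartheta$ cannot be lowered: the symmetric two-state chain with second eigenvalue $\vartheta$ has $\|P^n-\Pi\|=\vartheta^n$ and satisfies (1). The question therefore concerns $R$, which in (3) always exceeds $M$ and tends to infinity as $\rho\downarrow\vartheta$.

Three lines of earlier work bear on this.

Firstly, the passage from drift and minorization to a convergence rate was sharpened by Baxendale [3] and Bednorz [4], and its limitations were studied by Qin and Hobert [13]. The renewal arguments of [3, 4] for general chains still end with Cauchy's inequality, and give constants which blow up at the limiting rate.

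Secondly, Theorem 1.1 holds for arbitrary operators, and the theory of Kreiss conditions improves it in that generality. Let $n\ge M\ge2$. Cauchy's inequality applied to powers of $\Gamma$, in the manner of Lubich and Nevanlinna [9], gives a bound of order $\sqrt{Mn}\,\vartheta^n$. The proof of the Kreiss matrix theorem by LeVeque and Trefethen [8] and Spijker [15] gives order $d\,\vartheta^n$. Neither gives a finite $R$ at $\rho=\vartheta$ which is independent of the state space. See [5, 11] for further results on Kreiss conditions, and [17] for bounds on finite chains in terms of eigenvalues.

Finally, the Hilbert space problem has a clean answer. Wei's quantitative Gearhart–Prüss theorem [18] bounds a contraction semigroup by $e^{\pi/2}e^{-t/M}$ when its resolvent is bounded by $M$ on the imaginary axis. Eberle and Lörler [7] use this to study $L^2$ relaxation of non-reversible processes.

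We show that Markov chains in total variation have an answer of their own, namely $R\asymp\sqrt M$ at $\rho=\vartheta$.

## 2 Optimal bounds

The upper bounds assume that, for some $0\le\lambda<1$ and $b<\infty$,

$$PV\le\lambda V+b,\qquad M\ge\frac2{1-\lambda}. \tag{4}$$

We write $B=b/(1-\lambda)$; necessarily $B\ge1$. The constant $M_\alpha$ of [10, Theorem 2.1] always satisfies the second inequality. When $V\equiv1$ we take $\lambda=0$ and $b=B=1$, so that (4) says only that $M\ge2$.

**Theorem 2.1** *There is an absolute constant $a$ such that (1) and (4) imply*

$$\|P^n-\Pi\|_V\le(2B)^a\sqrt{\min(M,d)}\;\vartheta^n,\qquad n\ge0. \tag{5}$$

In total variation this cannot be improved by more than a constant factor.

**Theorem 2.2** *There is an absolute constant $c>0$ with the following property. For all $M\ge2$ and $2\le d\le\infty$, there is a finite irreducible chain with at most $d$ states which satisfies (1) with $V\equiv1$ and for which, for some $n\ge1$,*

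$$\|P^n-\Pi\|\ge c\sqrt{\min(M,d)}\;\vartheta^n .$$

The square root is not peculiar to the endpoint $\rho=\vartheta$. Giving up a small fixed fraction of the gap $1/M$ changes the exponent only slightly.

**Theorem 2.3** *For each $\delta>0$ there is an $\eta\in(0,1)$ with the following property. For all sufficiently large $M$, there is a finite irreducible chain which satisfies (1) with $V\equiv1$ and for which, for some $n\ge1$,*

$$\|P^n-\Pi\|\ge M^{1/2-\delta}\Big(1-\frac{1-\eta}M\Big)^n .$$

The next two results show that the square root can be removed under reversibility, and that it is insufficient without positivity.

**Theorem 2.4** *If $P$ is reversible with respect to $\pi$, then (1) and (4) imply $\|P^n-\Pi\|_V\le(2B)^a\vartheta^n$ for all $n\ge0$, with an absolute constant $a$.*

**Proposition 2.5** *Whenever $\min(M,d)$ is sufficiently large, there is a finite complex matrix $\mathcal A$ of size at most $d$ such that $\|\mathcal A\|\le1$, $\|(I-z\mathcal A)^{-1}\|\le M$ for $|z|\le1$, and $\|\mathcal A^n\|\ge c\min(M,d)\,\vartheta^n$ for some $n$. Here $c>0$ is absolute.*

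Some power of $B$ is needed in (5). Consider the deterministic chain $0\to1\to2\to2$ with $V=(1,B,1)$, $\lambda=0$ and $b=B$. It has $\overline P^2=0$ and $\|\overline P\|_V=B+1$, so (1) holds with $M=B+2$, while $\|\overline P\|_V=M\vartheta$.

We do not determine the best exponent $a$. The value that our proof gives is too large for numerical use, and for large $B$ the bound (3) can be the smaller one at moderate $n$.

Theorem 2.1 is proved in Sections 3–5, as follows. A row of $\Gamma(t)$ has total mass one, so only about half of its total variation lies in its positive part. This forces the part of the chain which is not dominated by $\pi$ to decay strictly faster than $\vartheta^n$. The remaining part then continues meromorphically across the circle $|z|=1/\vartheta$, with boundedly many poles near each arc of length $1/M$. Each arc contributes a bounded multiple of $\vartheta^n$, and the contributions of the roughly $M$ arcs add in mean square.

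Section 6 treats reversible chains, and Sections 7–9 contain the examples. The letter $C$ denotes absolute constants which may change from line to line. We write $X\lesssim Y$ for $X\le(2B)^CY$.

## 3 Bounding the singular part of the resolvent

Assume (1) and (4). Iterating the drift inequality gives $P^kV\le\lambda^kV+B$. Hence $\pi(V\wedge j)\le\pi((\lambda^kV+B)\wedge j)$, and letting first $k$ and then $j$ tend to infinity gives $\pi(V)\le B$. Thus, for $k\ge0$,

$$\|\overline P^k(x,\cdot)\|_V\le\lambda^kV(x)+2B,\qquad \|P^k\|_V\le2B. \tag{6}$$

Put $W=V+1$, $\kappa=1/(32B)$ and $m=\lceil M\rceil$. Since $M\ge2$, we have $m\le2M$ and $\vartheta^{-n}\le4$ for $0\le n<m$. For $|z|<1$ write

$$G(z)=\sum_{n\ge0}z^nP^n,\qquad\text{so that}\qquad \Gamma(z)=G(z)-\frac z{1-z}\Pi .$$

**Proposition 3.1** *For $0<t<1$, let $J_t(x,\cdot)$ be the positive part of the signed measure $\Gamma(t)(x,\cdot)$. Then $J_tW\le(1-\kappa)MW$.*

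PROOF. The measure $\nu=\Gamma(t)(x,\cdot)$ has total mass one. Therefore

$$\nu^+(W)=\nu^+(V)+\nu^-(\mathsf X)+1\le\|\nu\|_V+M/2 .$$

By (1), $\|\nu\|_V\le MV(x)$. If $V(x)\le15B$, then $\kappa W(x)\le1/2$, and so $\nu^+(W)\le M(W(x)-\frac12)\le(1-\kappa)MW(x)$.

For larger $V(x)$ we use the identity $\Gamma(t)=\sum_{k<m}t^k\overline P^k+t^m\overline P^m\Gamma(t)$. By (4), $\lambda^m\le e^{-2}$. With (1) and (6) this gives

$$\|\nu\|_V\le\tfrac M2(1-\lambda^m)V(x)+4BM+M\big(\lambda^mV(x)+2B\big)\le M\big(0.6V(x)+6B\big).$$

The result follows because, when $V>15B$,

$$W-\big(0.6V+6B+\tfrac12\big)=0.4(V-15B)+16B\kappa\ge\kappa W. \qquad\square$$

Now fix

$$\varepsilon=\frac\kappa{4M},\quad t=\frac1{1+\varepsilon},\quad r=\frac{1+\varepsilon}\vartheta,\quad s=\frac tr,\quad \gamma=\frac{1-s}s .$$

Since $\vartheta-2\varepsilon\le s\le\vartheta$, we have

$$\frac1M\le1-s\le\frac{1+\kappa/2}M,\qquad s>\frac13,\qquad \frac1M\le\gamma\le\frac3M. \tag{7}$$

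We next split a kernel into a part with bounded density and a small remainder, as in the classical treatment of Doeblin's condition [19]. What matters here is that the remainder is still a strict contraction at the radius $r>1/\vartheta$.

**Proposition 3.2** *There are non-negative kernels $E_n$ and $H_n(x,dy)=h_n(x,y)\pi(dy)$ with $E_n+H_n=(1-s)s^nP^n$ and*

$$\sum_{n\ge0}r^nh_n(x,y)\le130B,\qquad \sum_{n\ge0}r^nE_nW\le(1-\kappa/2)W. \tag{8}$$

PROOF. As the $\sigma$-field is countably generated, the absolutely continuous part of $P^n(x,\cdot)$ with respect to $\pi$ has a jointly measurable density $p_n(x,y)$. Put

$$g=\sum_n t^np_n,\qquad \chi=\min\{1,(\varepsilon g)^{-1}\},\qquad h_n=(1-s)s^n\chi p_n,$$

with $\chi=0$ where $g=\infty$. Let $E_n=(1-s)s^nP^n-H_n\ge0$. Then $\sum r^nh_n\le(1-s)/\varepsilon\le130B$. Since $t/(1-t)=1/\varepsilon$,

$$\sum_n r^nE_n(x,\cdot)=(1-s)\big(G(t)(x,\cdot)-\pi/\varepsilon\big)^+=(1-s)J_t(x,\cdot).$$

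Proposition 3.1 and (7) now give the second inequality. $\square$

For $|z|\le r$, let $E(z)$, $H(z)$ and $h(z;x,y)$ be the corresponding generating functions. Define

$$Q(z)=(I-E(z))^{-1}=\sum_n z^nQ_n,\qquad K(z)=Q(z)H(z)=\sum_n z^nK_n .$$

The kernels $Q_n$ and $K_n$ are non-negative. The kernel $K(z)$ has density $k(z;\cdot,y)=Q(z)h(z;\cdot,y)=\sum z^nk_n(\cdot,y)$ with respect to $\pi$. By (8),

$$\sum_n r^nQ_nW\le64B\,W,\qquad \sum_n r^nk_n(x,y)\lesssim W(x). \tag{9}$$

For $|z|<1$ we have

$$I-E(z)-H(z)=I-(1-s)G(sz)=sG(sz)(I-zP).$$

The inverse of this operator is $T(z):=I+\gamma G(z)$. Consequently

$$T=Q+THQ\qquad\text{and}\qquad T=Q+KT. \tag{10}$$

## 4 Bounding the coefficients of a meromorphic function

We use the following form of the arc length estimate behind the Kreiss matrix theorem [8, 15]. If $S$ is rational of degree at most $p$ and has no pole on a closed arc $\mathcal J$ of the circle $|w|=\sigma$, then

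$$\int_{\mathcal J}|S'(w)|\,|dw|\le8p\sup_{\mathcal J}|S|. \tag{11}$$

Indeed, $\bar w=\sigma^2/w$ on the circle, so $\operatorname{Re}S$ agrees there with a rational function of degree at most $2p$. It is therefore constant or takes each value at most $2p$ times, and its variation on $\mathcal J$ is at most $4p\sup_{\mathcal J}|S|$. The same holds for $\operatorname{Im}S$.

The next result localizes this estimate. The idea of replacing dimension by a measure of meromorphic growth appears in Nevanlinna [11].

**Proposition 4.1** *Let $m\ge2$ be an integer, let $A\ge2$, and let $F(w)=\sum c_kw^k$ be analytic for $|w|<1$. Suppose that*

(i) *$|F(w)|\le A\Big(1+\dfrac1{m(1-|w|)}\Big)$ for $|w|<1$;*

(ii) *there is a function $D$ such that $D$ and $DF$ extend analytically to $|w|<1+1/(Am)$, with moduli at most $e^A$;*

(iii) *$|D|\ge e^{-A}$ on a circle $|w|=\sigma_0$ with $1/m\le1-\sigma_0\le6/m$.*

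*Then*

$$\sum_{k=n}^{n+m-1}|c_k|^2\le A^C,\qquad n\ge m.$$

*If $F$ is also rational of degree at most $p$, the sum is at most $A^C\min(1,p/m)$.*

PROOF. *Step 1.* Let $1-1/m\le\sigma<1$, and let $\mathcal J$ be an arc of $|w|=\sigma$ of length at most $1/(Am)$. We claim that

$$\int_{\mathcal J}|F'(w)|\,|dw|\le A^C\Big(1+\sup_{\mathcal J}|F|\Big). \tag{12}$$

Let $w_0$ be the point of modulus $\sigma_0$ on the ray through the midpoint of $\mathcal J$. Put $\ell=1+1/(Am)-\sigma_0\le7/m$, and use the coordinate $v=(w-w_0)/\ell$. The disc $|v|<1$ lies in the domain in (ii). On $\mathcal J$ we have $|w-w_0|\le\ell-1/(2Am)$, and hence $|v|\le1-4\alpha$, where $\alpha=1/(56A)$. In this coordinate $\mathcal J$ has length at most one.

By Jensen's formula, $D$ has $q\le2A/\alpha$ zeros in $|v|\le1-\alpha$. Let $\mathcal B$ be their Blaschke product in the disc $|v|<1$. The function $A-\log|D/\mathcal B|$ is non-negative and harmonic in $|v|<1-\alpha$, and is at most $2A$ at $v=0$. By Harnack's inequality it is at most $4A/\alpha$ on $|v|\le1-2\alpha$.

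Choose $\tau\in[1-3\alpha,1-2\alpha]$ at distance at least $\alpha/(2q+2)$ from the moduli of the zeros. On $|v|=\tau$ we have $|\mathcal B|\ge(\alpha/(4q+4))^q$. It follows that $|F|=|DF|/|D|\le\exp(A^C)$ on this circle.

Inside the circle, $F$ is the sum of its principal parts and its Cauchy integral over the circle. The principal parts form a rational function of degree at most $q$. The $k$th Taylor coefficient of the Cauchy integral has modulus at most $\exp(A^C)\tau^{-k}$.

Since $|v|\le(1-\alpha)\tau$ on $\mathcal J$, we can truncate this Taylor series at a degree at most $A^C$ so that the remainder and its $v$-derivative are bounded by one on $\mathcal J$. Thus $F$ is the sum of this remainder and a rational function $S$ of degree at most $A^C$, with $|S|\le1+|F|$ on $\mathcal J$. Now (11) gives (12).

*Step 2.* Fix $n\ge m$ and take $\sigma=1-1/n$. By (i), $|F|\le2An/m$ on $|w|=\sigma$. Let $\psi_k=(1-|k|/(2m))^+$. The Fejér kernel $\Psi(\theta)=\sum\psi_ke^{ik\theta}$ has mean one and satisfies

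$$0\le\Psi(\theta)\le\frac{Cm}{1+m^2\theta^2},\qquad|\theta|\le\pi .$$

Define $Z(\theta)=\sum_{k\ge0}\psi_{k-n}\,kc_k\sigma^ke^{ik\theta}$. This is the convolution of $wF'(w)$, restricted to the circle, with $e^{in\theta}\Psi(\theta)$. Hence

$$|Z(\theta)|\le\frac1{2\pi}\int_{|w|=\sigma}\Psi(\theta-\arg w)\,|F'(w)|\,|dw|. \tag{13}$$

Cut the circle into $\lceil2\pi Am\rceil$ equal arcs. The maxima of $\Psi(\theta-\arg w)$ over these arcs sum to at most $CAm$. By (12), the integral of $|F'|$ over each arc is at most $A^Cn/m$. Thus $\sup|Z|\le A^Cn$.

For $n\le k<n+m$ we have $\psi_{k-n}\ge1/2$ and $\sigma^k\ge1/16$. Parseval's identity therefore gives

$$\sum_{k=n}^{n+m-1}|c_k|^2\le\frac C{n^2}\int_{-\pi}^\pi|Z|^2\,d\theta\le A^C .$$

If $F$ is rational of degree at most $p$, integrate (13) and apply (11) to the whole circle. This gives $\int|Z|\,d\theta\le16pAn/m$. Hence $\int|Z|^2d\theta\le A^Cn^2p/m$, which proves the last assertion. $\square$

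## 5 Bounding general chains

We return to the setting of Section 3. Fix a signed measure $\mu$ with $\mu(\mathsf X)=0$ and $\|\mu\|_V\le1$. The measure $\mu T(z)H(z)$ has $\pi$-density

$$F_y(z)=\mu T(z)h(z;\cdot,y)=\sum_{n\ge0}f_n(y)z^n .$$

Put $f_n=0$ for $n<0$.

We need the following facts about Carleman's determinant; see [6, Section XI.6] and [14, Chapter 9]. If $K$ is a Hilbert–Schmidt operator with eigenvalues $\xi_j$, then $\sum|\xi_j|^2\le\|K\|_{HS}^2$, and

$$\det\nolimits_2(I-K)=\prod_j(1-\xi_j)e^{\xi_j}.$$

Both $\det_2(I-K)$ and $\det_2(I-K)(I-K)^{-1}$ extend to entire functions of $K$, bounded in norm by $\exp\{(1+\|K\|_{HS})^2\}$.

**Proposition 5.1** *For $\pi$-almost every $y$ and every set $\mathcal I$ of $m$ consecutive integers,*

$$\sum_{n\in\mathcal I}\vartheta^{-n}|f_n(y)|\lesssim\sqrt{\min(M,d)} .$$

PROOF. We verify the hypotheses of Proposition 4.1 for $F(w)=F_y(w/\vartheta)$, with some $A\lesssim1$.

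Since $\mu\Pi=0$, we have $\mu T(z)=\mu(I+\gamma\Gamma(z))$. By (1), (2), (7) and (8), $F_y$ is analytic in $|z|<1/\vartheta$, and

$$|F_y(z)|\le130B\Big(4+\frac3{M(1-\vartheta|z|)}\Big).$$

This gives (i).

Let $\mathcal H=L^2(W^{-1}\pi)$. We have $\pi(|f|)\le\pi(W)^{1/2}\|f\|_{\mathcal H}$ and $\|W\|_{\mathcal H}^2=\pi(W)\le2B$. By (9), for $|z|\le r$ the operator $K(z)$ maps $\mathcal H$ into $L_V^\infty$ with norm $\lesssim1$, and $\|k(z;\cdot,y)\|_{\mathcal H}\lesssim1$. As an operator on $\mathcal H$ it satisfies

$$\|K(z)\|_{HS}^2=\iint|k(z;x,y)|^2\,\frac{W(y)}{W(x)}\,\pi(dx)\pi(dy)\lesssim1 .$$

The same bounds hold for each $r^nK_n$ and $r^nk_n$. Hence the power series are analytic in $|z|<r$ in each of these norms. Put $D(z)=\det_2(I-K(z))$.

We claim that for $|z|\le s$ every eigenvalue $\xi$ of $K(z)$ has $|\xi|\le3/4$. Suppose instead that $|\xi|>3/4$, with eigenfunction $f$. Replacing $f$ by its version $\xi^{-1}K(z)f$, we may assume that $f\in L_V^\infty$ and $K(z)f=\xi f$ everywhere. Applying $I-E(z)$ gives $f=E(z)f+\xi^{-1}H(z)f$. Hence

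$$|f|\le\tfrac43\big(E(s)+H(s)\big)|f|=\tfrac43(1-s)G(s^2)|f| .$$

Integration gives $\pi(|f|)\le\frac4{3(1+s)}\pi(|f|)$. Since $s>1/3$, this forces $f=0$ in $\mathcal H$, a contradiction.

For $|\xi|\le3/4$ we have $|\log(1-\xi)+\xi|\le2|\xi|^2$. Therefore $|D(z)|\ge\exp(-2\|K(z)\|_{HS}^2)$ on $|z|=s$. By (7), this gives (iii) for the function $D(w/\vartheta)$, with $\sigma_0=s\vartheta$.

By (10), the function $u=T(z)h(z;\cdot,y)$ satisfies $u=k(z;\cdot,y)+K(z)u$. Thus, for $|z|\le s$,

$$D(z)F_y(z)=D(z)\,\mu\big(k(z;\cdot,y)\big)+\mu K(z)\big[D(z)(I-K(z))^{-1}\big]k(z;\cdot,y),$$

where the bracket acts on $\mathcal H$. The right side is analytic in $|z|<r$ and bounded by $\exp((2B)^C)$. Since $r\vartheta=1+1/(128BM)$, this gives (ii).

If $d<\infty$ and $\pi(y)>0$, then $h(z;x,y)=(1-s)\chi(x,y)G(sz)(x,y)/\pi(y)$. By Cramer's rule, $F_y$ is then rational of degree at most $2d$.

Proposition 4.1 and the Cauchy–Schwarz inequality now prove the assertion for the terms with $n\ge m$. For the remaining terms we have $\vartheta^{-n}\le4$, and the definition of $F_y$ gives

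$$\sum_{n<m}|f_n(y)|\le(1+\gamma m)\sup_x\sum_n h_n(x,y)\lesssim1. \qquad\square$$

**Proof of Theorem 2.1.** Comparing coefficients in the first identity of (10) gives, for $k\ge1$,

$$\gamma\,\mu P^k=\mu Q_k+\sum_{j=0}^k\int\pi(dy)\,f_{k-j}(y)\,Q_j(y,\cdot).$$

Let $n\ge m$. Take $V$-norms, multiply by $\vartheta^{-k}$ and sum over $n-m<k\le n$. Since $\vartheta^{-1}<r$, (9) and Proposition 5.1 yield

$$\gamma\sum_{k=n-m+1}^n\vartheta^{-k}\|\mu P^k\|_V\lesssim|\mu|(W)+\pi(W)\sqrt{\min(M,d)}\lesssim\sqrt{\min(M,d)} .$$

By (6), every term of the sum is at least $\vartheta^{-n}\|\mu P^n\|_V/(8B)$. Also $\gamma m\ge1$. Hence

$$\|\mu P^n\|_V\lesssim\sqrt{\min(M,d)}\;\vartheta^n .$$

For $n<m$ the same bound follows from (6) and $\vartheta^n\ge1/4$. Taking $\mu=(\delta_x-\pi)/(2BV(x))$ gives (5). $\square$

## 6 Bounding reversible chains

Following Basu, Hermon and Peres [2], we pass from $L^2$ to total variation by means of Starr's maximal inequality [16]. It states that a reversible $P$ satisfies $\|\sup_{j\ge0}|P^{2j}g|\,\|_2\le2\|g\|_2$ in $L^2(\pi)$. Applying it to $g$ and $Pg$ gives

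$$\Big\|\sup_{j\ge0}|P^jg|\Big\|_2\le4\|g\|_2. \tag{14}$$

**Proof of Theorem 2.4.** Let $f$ be real, with $|f|\le1$ and $\pi(f)=0$. By (3), $\pi(fP^{2j}f)=O(\rho^{2j})$ for every $\rho>\vartheta$. The spectral measure of $f$ is therefore carried by $[-\vartheta,\vartheta]$, and so $\|P^jf\|_2\le\vartheta^j$.

The second identity of (10) gives, for $n\ge1$,

$$P^n=\gamma^{-1}(Q_n+K_n)+\sum_{j=0}^nK_jP^{n-j}.$$

Since $(E(1)+H(1))\mathbf 1=\mathbf 1$, we have $K(1)\mathbf 1=\mathbf 1$. The non-negative kernel $\gamma^{-1}(Q_n+K_n)$ therefore has mass $\sum_{j>n}K_j\mathbf 1$. It follows from (9) that

$$|P^nf(x)|\lesssim W(x)\Big[r^{-n}+\pi\Big(\max_{j\le n}r^{j-n}|P^jf|\Big)\Big].$$

Split the maximum into blocks $im\le j<(i+1)m$, and apply (14) to $g=P^{im}f$. The integral is then at most

$$4\sum_{0\le i\le n/m}r^{(i+1)m-n}\vartheta^{im}=4r^m\vartheta^n\sum_{0\le i\le n/m}(1+\varepsilon)^{im-n}\le4r^m\Big(1+\frac1{m\varepsilon}\Big)\vartheta^n .$$

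Here $r^m\le9$ and $1/(m\varepsilon)\le128B$. We conclude that $\|P^n(x,\cdot)-\pi\|\lesssim V(x)\vartheta^n$ for all $n\ge0$.

Finally, (4) gives $\|\nu P\|_V\le\lambda\|\nu\|_V+b\|\nu\|$ for every signed measure $\nu$, and also $b/(\vartheta-\lambda)\le2B$. Iterating from $\nu=\delta_x-\pi$,

$$\|P^n(x,\cdot)-\pi\|_V\lesssim V(x)\Big[\lambda^n+b\sum_{j<n}\lambda^{n-1-j}\vartheta^j\Big]\lesssim V(x)\vartheta^n. \qquad\square$$

## 7 Bounding a quadratic residue walk from below

From now on $V\equiv1$, and the auxiliary notation of Sections 3–6 is no longer in force.

Let $N$ be an odd prime and $\omega=e^{2\pi i/N}$. For $j\in\mathbb Z_N$, let $|j|$ be its distance from zero on the cycle, and write $j^2$ for $|j|^2$. The transform $\hat g(j)=\sum_yg(y)\omega^{jy}$ satisfies $\|g\|_1\le\|\hat g\|_2\le\|\hat g\|_1$, where norms are taken with counting measure.

Given $L\ge2N$ and a probability measure $\Lambda$ on $\mathbb Z_N$, consider the following walk. At each step it moves by $+1$ and, with probability $1/L$, also makes a jump with law $\Lambda$. The uniform measure $\pi$ is invariant, and the eigenvalues are $\omega^j\beta_j$, where

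$$\beta_j=1-\frac{1-\hat\Lambda(j)}L .$$

Suppose that $|\beta_j|<1$ for $j\ne0$. Then, for $|z|\le1$, $\Gamma(z)$ is a circulant matrix whose zeroth row has transform

$$u_0=1,\qquad u_j=(1-z\omega^j\beta_j)^{-1}\quad(j\ne0).$$

By the maximum principle it suffices to bound $\Gamma(z)$ on $|z|=1$. For such a $z$, choose $l$ to minimize $|1-z\omega^l|$. Then

$$|1-z\omega^j|\ge\frac{2|j-l|}N,\qquad |1-z\omega^j\beta|\ge\frac{|j-l|}N\quad\text{if }|1-\beta|\le\frac1N. \tag{15}$$

Since $|1-\beta_j|\le1/N$ and $\sum_{j\ne0}j^{-2}\le\pi^2/3$, it follows that

$$\|\Gamma(z)\|^2\le\|u\|_2^2\le\max_{j\ne0}(1-|\beta_j|)^{-2}+4N^2. \tag{16}$$

The first term on the right can be omitted when $l=0$.

For Theorem 2.2 we must allow $L$ to be of order $N$, and (16) is then too crude. We remove the error term by adding a little damping at low frequencies. Put

$$\Lambda_0(y)=\frac1N\Big(1-\frac18\sum_{j\ne0}\frac{\omega^{-jy}}{j^2}\Big).$$

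This is a probability measure with $\Lambda_0>1/(2N)$, and the corresponding eigenvalue factors are

$$\beta_j^0=1-\frac1L\Big(1+\frac1{8j^2}\Big),\qquad j\ne0 .$$

**Proposition 7.1** *If $L\ge8N$, the resolvent $\Gamma_0$ of the walk with jump law $\Lambda_0$ satisfies $\|\Gamma_0(z)\|\le L$ for $|z|\le1$.*

PROOF. Let $|z|=1$, and write $u^0$ for the transform of the zeroth row. If $l=0$, then (16) gives the bound $2N$. Suppose that $l\ne0$. Put

$$\beta=\beta_l^0,\qquad \zeta=\frac1{1-(z\beta)^N},\qquad \xi=\frac{z\beta}{1-z\beta},\qquad g(y)=\zeta(z\beta)^y-\frac\xi N\quad(0\le y<N).$$

Then $\hat g(0)=1$ and $\hat g(j)=(1-z\omega^j\beta)^{-1}$ for $j\ne0$. In particular, $\hat g$ agrees with $u^0$ at $0$ and at $l$. By (15) and the inequality $l^2\le2(j^2+|j-l|^2)$,

$$\|u^0-\hat g\|_1\le\frac{N^2}{8L}\sum_{j\ne0,l}\frac{j^{-2}+l^{-2}}{|j-l|^2}\le\frac{N^2}{8L}\cdot\frac{5\pi^2}{3l^2}\le\frac{3N^2}{Ll^2}.$$

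To estimate $g$, let $\Sigma=\sum_{y<N}\beta^y\le N$. The Cauchy–Schwarz inequality gives

$$\|g\|_1^2\le\Sigma\sum_{y<N}\beta^{-y}|g(y)|^2\le|\zeta|^2\Sigma^2+2|\xi|\,\frac{|\zeta(1-z^N)|}{|1-z|}+\beta^{-N}|\xi|^2 .$$

We have $|1-(z\beta)^N|\ge1-\beta^N$, which implies both $|\zeta|\Sigma\le(1-\beta)^{-1}$ and $|\zeta(1-z^N)|\le2$. Also $\beta^{-N}\le2$. Taking $j=0$ in (15) gives $|1-z|\ge2|l|/N$ and $|\xi|\le N/|l|$. Hence $\|g\|_1^2\le(1-\beta)^{-2}+4N^2/l^2$, and

$$\|g\|_1\le\frac1{1-\beta}+\frac{2(1-\beta)N^2}{l^2}\le L-\frac L{9l^2}+\frac{3N^2}{Ll^2}.$$

Combining the two estimates, and using $L^2\ge54N^2$,

$$\|\Gamma_0(z)\|\le\|g\|_1+\|u^0-\hat g\|_1\le L-\frac L{9l^2}+\frac{6N^2}{Ll^2}\le L. \qquad\square$$

**Proof of Theorem 2.2.** If $\min(M,d)$ is below a fixed constant, the two-state chain of Section 1 suffices. Otherwise, by the prime number theorem for progressions, we can choose a large prime $N\equiv3\pmod4$ with

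$$\min(M,d)/20\le N\le\min(M,d)/10 .$$

Define $L$ by $M=L(1+N^{-1/2})$, so that $L\ge8N$. Let $\chi$ be the Legendre symbol modulo $N$, and take

$$\Lambda=\Lambda_0+\frac\chi{2N}.$$

This is a strictly positive probability measure. Gauss's evaluation $\hat\chi(j)=i\chi(j)\sqrt N$ gives

$$\beta_j=\beta_j^0+\frac{i\chi(j)}{2L\sqrt N},\qquad j\ne0 .$$

We first check (1). Since $|\beta_j|\le1-3/(4L)$ for $j\ne0$, (16) gives $\|u\|_2\le2L$. Also $|u_j^0|\le L$ and $|u_j-u_j^0|\le|u_j||u_j^0|/(2L\sqrt N)$. Thus $\|u-u^0\|_2\le L/\sqrt N$, and Proposition 7.1 gives

$$\|\Gamma(z)\|\le L+L/\sqrt N=M .$$

Now take $n=\lceil2L\sqrt N\rceil$ and $f(y)=\chi(y-n)$. Then $|f|\le1$ and $\pi(f)=0$. By Parseval's identity,

$$P^nf(0)=\frac1{\sqrt N}\sum_{j\ne0}\chi(j)\operatorname{Im}\beta_j^n=\frac1{\sqrt N}\sum_{j\ne0}|\beta_j|^n\sin(n\alpha_j),\qquad \alpha_j=\arctan\frac1{2L\sqrt N\beta_j^0}.$$

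As $N\to\infty$, $n\alpha_j\to1$ uniformly in $j$ and $L$. Every sine therefore exceeds $1/2$ for large $N$.

For $|j|\ge N^{1/4}$ we have $\vartheta-\beta_j^0\le2/(L\sqrt N)$, and so $|\beta_j|^n\ge e^{-5}\vartheta^n$ for large $N$. There are at least $N/2$ such $j$. We conclude that

$$\|P^n-\Pi\|\ge\tfrac14e^{-5}\sqrt N\,\vartheta^n. \qquad\square$$

## 8 Bounding a walk with random jumps from below

When $N$ is of order $M$, the walk just considered attains the square root at a time of order $M^{3/2}$. For Theorem 2.3 we need nearly the same effect at a time of order $M\log M$. We obtain it from logarithmically many random jumps, as in the expander construction of Alon and Roichman [1].

**Proof of Theorem 2.3.** Fix $0<\delta<1/100$. It suffices to prove the result with exponent $1/2-38\delta$. All estimates below are for sufficiently large $M$.

Choose a prime $N\in[M^{1-\delta},2M^{1-\delta}]$, and set

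$$h=\frac{11}{\delta^2},\quad k=\Big\lfloor\frac{(1-\delta)\log N}{2h}\Big\rfloor,\quad \tau=2ke^h,\quad q=\Big\lceil\frac{\tau^2}{\delta^2\log N}\Big\rceil,\quad \sigma=6\sqrt{\frac{\log N}q}.$$

As $M\to\infty$, $\sigma$ tends to a limit in $(0,1/4)$ which depends only on $\delta$. Let $\eta$ be half this limit. Since $eq/k\le4e\,e^{2h}/(h\delta^2)\le e^{2h}$, we have

$$\binom qk\le N^{1-\delta},\qquad \tau\sigma\le6\delta\log N. \tag{17}$$

Put $L=(1-2\sigma)M$, $n=\lceil\tau L\rceil$ and $\Theta=(1-1/L)^n$.

Choose $a_1,\dots,a_q$ independently and uniformly in $\mathbb Z_N$. Consider the walk of Section 7 with $\Lambda=q^{-1}\sum_i\delta_{a_i}$. Let

$$Y=\max_{j\ne0}|\hat\Lambda(j)|,\qquad f(y)=\#\Big\{S\subseteq\{1,\dots,q\}:|S|=k,\ \sum_{i\in S}a_i=y-n\Big\}.$$

*A good event.* Hoeffding's lemma, applied to $\pm\operatorname{Re}\hat\Lambda(j)$ and $\pm\operatorname{Im}\hat\Lambda(j)$, gives

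$$\mathsf Ee^{xY}\le4Ne^{x^2/q},\qquad x\ge0. \tag{18}$$

Hence $\mathsf P(Y>\sigma)\le4Ne^{-q\sigma^2/4}=4N^{-8}$.

Let $p=\lceil9/\delta\rceil$. A subspace of $\mathbb F_N^q$ of dimension $j$ is determined by $j$ of the coordinates, so it contains at most $2^j$ zero-one vectors (compare [12]). If $f(y)>2^p$, then $p$ of the sets counted by $f(y)$ therefore have linearly independent indicator vectors. For any fixed $p$ such sets, the corresponding sums are independent and uniform. A union bound and (17) give

$$\mathsf P(\max f>2^p)\le N\cdot N^{(1-\delta)p}N^{-p}\le N^{-8}.$$

The event $\mathcal G=\{Y\le\sigma,\ \max f\le2^p\}$ thus has $\mathsf P(\mathcal G^c)\le5N^{-8}$. On $\mathcal G$ the walk is irreducible, and (1) holds because, by (16),

$$\|\Gamma(z)\|\le\frac L{1-\sigma}+2N\le(1-\sigma)M+2N\le M .$$

*The mean discrepancy.* Let $\Delta=P^nf(0)-\pi(f)$. Let $U_i$ be the number of times that the jump with index $i$ is used in $n$ steps. The vector $U$ is independent of $(a_i)$. Given $U$, the event $\sum_iU_ia_i=\sum_{i\in S}a_i$ has probability one if $U\equiv\mathbb 1_S\pmod N$, and probability $1/N$ otherwise. Since $\pi(f)=\binom qk/N$,

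$$\mathsf E\Delta\ge\frac12\sum_{|S|=k}\mathsf P(U=\mathbb 1_S)\ge\frac12\binom qk\frac{n!}{(n-k)!}\frac\Theta{(Lq)^k}\ge\frac12\Big(\frac\tau{2k}\Big)^k\Theta=\frac12e^{hk}\Theta .$$

For every choice of $(a_i)$ we have $\max f\le N$ and

$$\|\overline P^n\|\le\sqrt N\max_{j\ne0}|\beta_j|^n\le\sqrt N\,\Theta e^{2\tau Y}.$$

By (18), $\mathsf Ee^{4\tau Y}\le4N^2$. The Cauchy–Schwarz inequality therefore gives

$$\mathsf E[|\Delta|;\mathcal G^c]\le N^{3/2}\Theta\cdot2N\cdot\sqrt5\,N^{-4}=o(\Theta).$$

It follows that some outcome in $\mathcal G$ has $\Delta\ge e^{hk}\Theta/4$. For this outcome,

$$\|P^n-\Pi\|\ge2^{-p-2}e^{-h}N^{(1-\delta)/2}\,\Theta .$$

*Comparison of rates.* Let $\rho=1-(1-\eta)/M$. Then $\rho-(1-1/L)\le3\sigma/L$. By (17), $\rho^n\le\Theta e^{6\tau\sigma}\le\Theta N^{36\delta}$. Since $N\ge M^{1-\delta}$, we obtain $\|P^n-\Pi\|\ge M^{1/2-38\delta}\rho^n$. $\square$

## 9 Bounding a complex contraction from below

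**Proof of Proposition 2.5.** Choose $N$ as in the proof of Theorem 2.2. Define $L\ge2N$ by $M=L(1+2/N)$, and put $\beta=1-1/L$. Let $S$ be the shift $Sf(x)=f(x+1)$ on $\mathbb Z_N$, let $\Omega=\operatorname{diag}(\omega^j)$, and let $U(x,j)=\omega^{jx}/N$. Then $SU=U\Omega$. The matrix

$$\mathcal A=\begin{pmatrix}\beta S&U/L\\0&\beta\Omega\end{pmatrix}$$

has size $2N\le d$ and norm one.

For $|z|=1$, the diagonal blocks of $(I-z\mathcal A)^{-1}$ have norm at most $L$. The upper right block is $zL^{-1}U(I-z\beta\Omega)^{-2}$. By (15), its norm is

$$\frac1{LN}\sum_j|1-z\beta\omega^j|^{-2}\le\frac{L^2+4N^2}{LN}\le\frac{2L}N .$$

Thus $\|(I-z\mathcal A)^{-1}\|\le M$ on the unit circle, and hence on the disc.

The upper right block of $\mathcal A^n$ is $nL^{-1}\beta^{n-1}U\Omega^{n-1}$, which has norm $n\beta^{n-1}/L$. Take $n=\lceil LN\rceil$. Since $\vartheta-\beta\le2/(LN)$, for large $N$ we have

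$$\|\mathcal A^n\|\ge N\beta^n\ge e^{-3}N\vartheta^n. \qquad\square$$
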